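\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Proving Asymptotic Unbiasedness of the Hybrid Node Label Estimator
via the Mediant Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fraction of nodes of a network that carry a given label can be estimated
from uniformly chosen nodes or from nodes visited by random walks. Murai,
Ribeiro, Towsley and Wang combine both kinds of observation in a hybrid
estimator. Their main theorem says that it is asymptotically unbiased when the
walk is modeled by independent edge samples. In this work we give a simpler
proof. The hybrid estimator is a mediant of the two estimators that use one kind
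of observation each, so it lies between them and converges when they do. No
relation between the two sample sizes is needed. The same observation extends
the theorem to the actual walk. We also deduce uniqueness and asymptotic
unbiasedness for the recursive version of the estimator, which Murai et al.\
left open. Last, we show that their accompanying minimum variance claim is false
as stated, and prove it for Poisson counts.
\end{abstract}

\section{Introduction}

Large networks are usually measured by sampling, and a basic quantity to measure
is the distribution of node labels, such as degrees or group memberships.
Uniform node samples are easy to analyze, but they can be expensive and they
seldom find nodes of large degree. Random walks find such nodes readily, at the
price of a bias that has to be corrected.

Directed Unbiased Frontier Sampling (DUFS) \citep{MRTW} produces both kinds of
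observation, since it starts many coordinated walkers at uniformly chosen nodes.
Its \emph{hybrid estimator} uses the starting nodes together with the nodes
visited later. The main theorem of \citet[Section~4.2.2 and Appendix~A]{MRTW}
states that this estimator is asymptotically unbiased. It is obtained by
evaluating the ingredients of the estimator one at a time, in terms of the joint
distribution of labels and degrees. We replace that calculation by an elementary
fact: for $q,q'>0$, the \emph{mediant} $(p+p')/(q+q')$ lies between $p/q$ and
$p'/q'$, because it is their average with weights $q$ and $q'$.

\paragraph{Contributions.}
\begin{enumerate}
\item \emph{A simpler proof}: Theorem~\ref{thm:main} contains the main theorem
of Murai et al. Its proof takes a few lines and uses only the mediant, the law
of large numbers and bounded convergence.
\item \emph{Extensions}: we obtain an explicit error bound, remove the edge
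sampling approximation, and treat the recursive estimator.
\item \emph{A correction}: when the average degree is known, the hybrid
estimator of the degree distribution is unbiased but does not in general have
minimum variance.
\end{enumerate}

\paragraph{Outline.}
Section~\ref{sec:terms} fixes notation and Section~\ref{sec:background} recalls
the estimators and the earlier argument. Section~\ref{sec:main} contains the
whole proof of the main theorem, which depends on nothing that follows it.
Extensions are stated in Section~\ref{sec:results} and variance is discussed in
Section~\ref{sec:discussion}, with proofs in the appendix.
Sections~\ref{sec:related} and~\ref{sec:conclusion} give related work and
conclusions.

\section{Terminology Setting}\label{sec:terms}

Walkers move on a finite undirected graph $G$ with node set $V$. Given a jump
weight $w\ge0$, the \emph{bias} of a node $v$ is $k(v)=\deg(v)+w$, which we
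assume positive. Put
\[
d=\frac1{|V|}\sum_{v\in V}k(v),\qquad \pi(v)=\frac{k(v)}{d\,|V|}.
\]
Let $V_i$ be the set of nodes with label $i$. The goal is to estimate
$\theta_i=|V_i|/|V|$ from $N\ge1$ \emph{node samples} and $M\ge1$ \emph{walk
samples} $s_1,\dots,s_M$, all counted with repetitions. The budget is $B=N+M$.
Table~\ref{tab:notation} lists the statistics used. In every limit, the network
and its labels are fixed.

\begin{table}[h]
\centering
\begin{tabular}{cl}
\hline
Variable & Description\\
\hline
$n_i$ & count of node samples that fall in $V_i$\\
$m_i$ & count of walk samples that fall in $V_i$\\
$\mu_i$ & sum of $1/k(s_t)$ over the walk samples that fall in $V_i$\\
$\mu$ & sum of $1/k(s_t)$ over all walk samples\\
$\hat d=M/\mu$ & estimate of $d$\\
\hline
\end{tabular}
\caption{Sample statistics.}\label{tab:notation}
\end{table}

\subsection*{Sampling scenarios}

In the \emph{edge sampling model}, the node samples are i.i.d.\ uniform on $V$
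and the walk samples are i.i.d.\ with law $\pi$. This is the model in which
Murai et al.\ derive and analyze the hybrid estimator.

In \emph{DUFS itself}, which we need only for Section~\ref{sec:results}, the
node samples are the i.i.d.\ uniform starting nodes of $N$ walkers. Each step
selects a walker with probability proportional to the bias of its location $u$.
That walker moves to a uniform node with probability $w/k(u)$, and otherwise to
a uniform neighbor. The node reached at step $t$ is $s_t$. The input is a
directed graph without isolated nodes. If in-edges are \emph{visible}, $G$ is
the input with directions ignored. If they are \emph{invisible}, $G$ initially
consists of the out-edges of the starting nodes, and the first visit to any
other node adds its out-edges to still unvisited nodes, again with directions
ignored. The degree of a visited node then never changes.

\section{Background}\label{sec:background}

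\subsection{Estimators of node label distributions}

The node samples alone give the estimator $n_i/N$. The walk samples alone give
the \emph{edge-based estimator} $\tilde\theta_i=\mu_i/\mu$ \citep{VH,RT}. The
hybrid estimator is
\begin{equation}\label{eq:hybrid}
\hat\theta_i=\frac{n_i+m_i}{N+M\,m_i/(\mu_i\hat d)}\qquad(m_i>0).
\end{equation}
For $m_i=0$, Murai et al.\ take either $\hat\theta_i=n_i/N$ or, under their
variance reduction rule, $\hat\theta_i=0$. We allow both conventions.

\subsection{The earlier argument}

Murai et al.\ take $N=\alpha B$ and $M=(1-\alpha)B$ with $0<\alpha<1$. They
split the walk samples by label and by bias, compute the means of these counts
and of $n_i$, $m_i$ and $\mu_i$, derive values for $m_i/\mu_i$ and $\hat d$, and
substitute them in~\eqref{eq:hybrid}. As written, this replaces expectations of
ratios by ratios of expectations. It can be completed by applying the law of
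large numbers to each count, then Slutsky's theorem, and then bounded
convergence with $\hat\theta_i\le1/\alpha$. This completion is the simplest
earlier proof we know. The proof below dispenses with the joint distribution of
labels and biases, the asymptotics of $m_i$, the final substitution and the
constant $\alpha$.

\section{The hybrid estimator as a mediant: a short proof}\label{sec:main}

\begin{thm}\label{thm:main}
In the edge sampling model, $E|\hat\theta_i-\theta_i|\to0$ as $N,M\to\infty$.
In particular, if $N=\alpha B$ and $M=(1-\alpha)B$ with $0<\alpha<1$, then
$E[\hat\theta_i]\to\theta_i$ as $B\to\infty$.
\end{thm}

\begin{proof}
Since $M/\hat d=\mu$, definition~\eqref{eq:hybrid} reads
\[
\hat\theta_i=\frac{n_i+m_i}{N+m_i/\tilde\theta_i},
\qquad\text{the mediant of}\quad\frac{n_i}{N}\quad\text{and}\quad
\frac{m_i}{m_i/\tilde\theta_i}=\tilde\theta_i .
\]
Hence
\begin{equation}\label{eq:between}
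\hat\theta_i\ \text{ lies between }\ n_i/N\ \text{ and }\ \tilde\theta_i .
\end{equation}
This also holds when $m_i=0$, because then $\tilde\theta_i=0$. By the law of
large numbers, in probability,
\[
\frac{n_i}{N}\to\theta_i,\qquad
\tilde\theta_i=\frac{\mu_i/M}{\mu/M}\to
\frac{\sum_{v\in V_i}\pi(v)/k(v)}{\sum_{v\in V}\pi(v)/k(v)}=\theta_i,
\]
the last equality because $\pi(v)/k(v)$ is a positive constant. So both ends
in~\eqref{eq:between} lie in $[0,1]$ and tend to $\theta_i$. The same is then
true of $\hat\theta_i$, and bounded convergence gives
$E|\hat\theta_i-\theta_i|\to0$.
\end{proof}

The proof permits arbitrary dependence between the two samples, non-integer
biases, and nodes with several labels. Since~\eqref{eq:between} holds for every
outcome, it also transfers error bounds (see the appendix).

\begin{cor}\label{cor:mse}
Let $h=|V|^{-1}\sum_v1/k(v)$. In the edge sampling model, for all $N,M\ge1$,
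\[
E[(\hat\theta_i-\theta_i)^2]\le\frac{\theta_i(1-\theta_i)}{N}+\frac{dh}{M}.
\]
\end{cor}

\section{Results on the actual walk and the recursive estimator}
\label{sec:results}

\subsection{Removing the edge sampling approximation}

Statement~\eqref{eq:between} does not depend on how the samples were obtained.
To pass to DUFS it therefore suffices to study $\tilde\theta_i$. When
$N=\alpha B$, a walker takes only $(1-\alpha)/\alpha$ steps on average, so one
cannot appeal to mixing. The appendix averages over the walkers instead.

\begin{thm}\label{thm:walk}
For DUFS with visible or invisible in-edges, $E|\tilde\theta_i-\theta_i|\to0$
and $E|\hat\theta_i-\theta_i|\to0$ in each of the following
regimes:\footnote{If $w=0$ and in-edges are invisible, every walker may start at
a node of degree zero, so that no step is possible. Set all estimators to zero
in that case. Its probability vanishes in regime (a).}
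\begin{enumerate}
\item[(a)] $w\ge0$, $N\to\infty$ and $M/N\to b\in(0,\infty)$;
\item[(b)] $w>0$, $N$ is fixed and $M\to\infty$.
\end{enumerate}
\end{thm}

Neither part requires a connected graph. Part (a) is the regime of the main
theorem. Part (b) includes the asymptotic unbiasedness of the edge-based
estimator obtained in \citet[Section~4.2.1]{MRTW}.

\subsection{Recursive estimator: uniqueness and convergence}

Suppose that the sets $V_i$ partition $V$. Put $r_i=m_i/\mu_i$, with $r_i=0$ if
$m_i=0$. Murai et al.\ obtain~\eqref{eq:hybrid} as a simplification of the
likelihood equations
\begin{equation}\label{eq:recursive}
\theta_i^\star=\frac{n_i+m_i}{N+Mr_i/\sum_s\theta_s^\star r_s}
\qquad\text{for all } i.
\end{equation}
They leave open whether the solution is unique and whether it converges to the
true distribution. Both answers are positive. In the next statement we use the
convention $\hat\theta_i=n_i/N$ for $m_i=0$.

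\begin{thm}\label{thm:recursive}
If some label occurs in both samples, then~\eqref{eq:recursive} has exactly one
nonnegative solution. It is a probability vector, and
\begin{equation}\label{eq:l1}
\sum_i|\theta_i^\star-\theta_i|\le2\sum_i|\hat\theta_i-\theta_i|.
\end{equation}
If no label occurs in both samples, define $\theta_i^\star=\hat\theta_i$. Then
$E|\theta_i^\star-\theta_i|\to0$ in the settings of Theorems~\ref{thm:main}
and~\ref{thm:walk}.
\end{thm}

\section{Discussion: variance when the average degree is known}
\label{sec:discussion}

Consider the edge sampling model with the two samples independent, with $w=0$,
with degrees as labels and with $d$ known. Write $\rho=i/d$. Putting $d$ in
place of $\hat d$ in~\eqref{eq:hybrid} gives
\[
\bar\theta_i=\frac{n_i+m_i}{N+\rho M}.
\]
This is exactly unbiased, since $n_i\sim\mathrm{Binomial}(N,\theta_i)$ and
$m_i\sim\mathrm{Binomial}(M,\rho\theta_i)$. \citet[Appendix~A]{MRTW} further
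claim that it is the minimum variance unbiased estimator. That claim is separate
from their main theorem, and it needs to be amended.

\begin{prop}\label{prop:variance}
\textup{(a)} Fix $N,M\ge1$ and a graph with $\theta_i>0$ and $i\ne d$. There is
an estimator that is unbiased on all graphs of average degree $d$ and has
strictly smaller variance than $\bar\theta_i$ on the given graph.

\textup{(b)} Suppose instead that $n_i$ and $m_i$ are independent Poisson
variables with means $N\theta_i$ and $\rho M\theta_i$, where $\theta_i>0$ ranges
over an open interval. Then $\bar\theta_i$ has minimum variance among unbiased
estimators that are functions of $(n_i,m_i)$.
\end{prop}

For example, take the star with three leaves, $i=1$ and $N=M=1$. Then $d=3/2$,
$\theta_1=3/4$ and $\Var\bar\theta_1=63/400$, whereas the unbiased estimator
$\frac34n_1+\frac38m_1$ has variance $9/64<63/400$.

The earlier argument needs $n_i+m_i$ to be sufficient in the binomial family for
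which it proves completeness. However, given $n_i+m_i=1$, the odds that $n_i=1$
are $N(1-\rho\theta_i)/(\rho M(1-\theta_i))$, which depend on $\theta_i$ unless
$\rho=1$.

\section{Related Work}\label{sec:related}

\textbf{Estimation from random walks:}
The closest work is \citet{MRTW}, to which DUFS, both hybrid estimators and the
statement of asymptotic unbiasedness are due. That paper interprets its variance
reduction rule as a combination of node-based and edge-based estimates, but its
proof does not use~\eqref{eq:between}. Our treatment of $\tilde\theta_i$ as a
ratio of two averages is the standard one; see \citet[Section~4.2.3]{RT}.
Ribeiro and Towsley also showed that many uniformly placed walkers start
Frontier Sampling close to steady state, and they represented the process by
independent walkers with exponential holding times. We use that representation
for Theorem~\ref{thm:walk}, with jumps viewed as added edges as in \citet{ART}.
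\citet{WZ} review the representation and study explicit convex combinations of
other label estimators. The mediant inequality is classical.

\textbf{Estimation from biased samples:}
When labels are degrees and $w=0$, the edge sampling model is the two-sample
length-bias model of \citet{Vardi}, who derived its maximum likelihood estimator
and the limit law. The reduction of likelihood equations to one monotone scalar
equation, which we use for Theorem~\ref{thm:recursive}, goes back to that work;
see \citet{GVW} for the general theory. The term $dh/M$ in
Corollary~\ref{cor:mse} is the known bound for self-normalized importance
sampling \citep[Theorem~2.1]{APSS}, which we reprove. The estimator
$\bar\theta_i$ is an instance of the balance heuristic of \citet{VG}. It is
known that reweighting can reduce the variance of that heuristic \citep{SE}, and
Proposition~\ref{prop:variance}(a) is a case of this phenomenon. Part (b) is the
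classical Cram\'er--Rao argument.

\section{Conclusion}\label{sec:conclusion}

The hybrid estimator always lies between the node-based and edge-based
estimators, and its asymptotic unbiasedness follows from their consistency.
Because this comparison is deterministic, it applies equally to the dependent
samples of DUFS. A second deterministic comparison carries the result to the
recursive estimator. Our explicit error bound concerns the edge sampling model;
for the actual walk we have proved limits on a fixed network.

\appendix
\section{Proofs of the further statistical properties}

\begin{proof}[Proof of Corollary~\ref{cor:mse}]
Let $U=d\mu_i/M$ and $U'=d(\mu-\mu_i)/M$. These are averages of $M$ i.i.d.\
terms, with means $\theta_i$ and $1-\theta_i$, and
\[
\Var U+\Var U'\le\frac1M\sum_v\pi(v)\frac{d^2}{k(v)^2}=\frac{dh}{M}.
\]
Since $\tilde\theta_i=U/(U+U')$, we have
$\tilde\theta_i-\theta_i=(1-\tilde\theta_i)(U-EU)-\tilde\theta_i(U'-EU')$.
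Together with~\eqref{eq:between}, this shows that $|\hat\theta_i-\theta_i|$ is
at most the largest of $|n_i/N-\theta_i|$, $|U-EU|$ and $|U'-EU'|$. Bound its
square by the sum of the three squares and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:walk}]
First let $G$ be fixed. Run $N$ independent continuous-time walkers, each moving
from $u$ to $v$ at rate
\[
q(u,v)=\mathbf 1\{u\text{ is adjacent to }v\}+w/|V|,
\]
where moves with $u=v$ are counted too. A walker at $u$ moves at total rate
$k(u)$. So the next walker to move is chosen in proportion to its bias, and the
moves, listed in time order, are those of DUFS. The rates are symmetric, so the
uniform law is stationary for each walker.

Let $A_v(t)$ count the moves ending at $v$ by time $t$, let
$A(t)=\sum_vA_v(t)$, and let $\tau$ be the time of the $M$th move. Exactly
$A_v(\tau)$ walk samples equal $v$. We show that
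\begin{equation}\label{eq:freq}
A_v(\tau)/M\to\pi(v)\quad\text{almost surely, for each }v\in V.
\end{equation}
This gives $\mu_i/M\to\theta_i/d$ and $\mu/M\to1/d$, hence
$\tilde\theta_i\to\theta_i$. As both estimators lie in $[0,1]$, convergence in
probability is enough for the theorem.

(a) Use the first $N$ members of one infinite sequence of independent walkers.
Each starts uniformly and is thus stationary, so its expected number of moves
ending at $v$ by time $t$ is $t\sum_uq(u,v)/|V|=td\,\pi(v)$. By the strong law
of large numbers, almost surely, for all $v$ and all rational $t>0$,
\[
A_v(t)/M\to td\,\pi(v)/b,\qquad A(t)/M\to td/b .
\]
Take rationals $0<t'<b/d<t''$. Eventually $A(t')<M<A(t'')$, and then
$A_v(t')\le A_v(\tau)\le A_v(t'')$. Letting $t'$ and $t''$ approach $b/d$
proves~\eqref{eq:freq}. Since also $n_i/N\to\theta_i$,
statement~\eqref{eq:between} gives $\hat\theta_i\to\theta_i$.

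For invisible in-edges, note that every node is a starting node with probability
at least $1-|V|e^{-N/|V|}$, which tends to $1$. On that event $G$ contains all
edges from the outset, and the process coincides with the one for visible
in-edges.

(b) Since $w>0$, each walker is an irreducible finite Markov chain. By the
ergodic theorem, from any starting node, its number of moves from $u$ to $v$ per
unit time tends almost surely to $q(u,v)/|V|$. Hence $A_v(t)/A(t)\to\pi(v)$ as
$t\to\infty$. As $\tau\to\infty$ and $A(\tau)=M$, we obtain~\eqref{eq:freq}.

For invisible in-edges, each step reaches any given node with conditional
probability at least $w/(|V|(w+|V|))$. So all nodes have been visited by an
almost surely finite stopping time, after which $G$ is fixed. Condition on the
history up to that time and apply the preceding paragraph. The finitely many
earlier samples do not affect~\eqref{eq:freq}, in which $\pi$ now refers to the
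final graph. Thus $\tilde\theta_i\to\theta_i$ whatever that graph is.

Finally, if $\theta_i=0$ both estimators vanish. Otherwise $m_i\to\infty$
by~\eqref{eq:freq}, and
\[
|\hat\theta_i-\tilde\theta_i|
=\frac{|n_i-N\tilde\theta_i|}{N+m_i/\tilde\theta_i}\le\frac N{m_i}\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recursive}]
For $x\ge0$ let $f_i(x)=(n_i+m_i)/(N+Mr_ix)$ and $F(x)=\sum_if_i(x)$. The
nonnegative solutions of~\eqref{eq:recursive} are exactly the vectors
$(f_i(x))_i$ for which $x>0$ and $x\sum_ir_if_i(x)=1$. Summing
$f_i(x)(N+Mr_ix)=n_i+m_i$ over $i$ gives
\[
NF(x)+Mx\sum_ir_if_i(x)=N+M,
\]
so the condition on $x$ is equivalent to $F(x)=1$. The function $F$ is
continuous and decreases strictly from $F(0)=1+M/N$ to the limit
$\sum_{i:\,m_i=0}n_i/N$. This limit is below $1$ when some label occurs in both
samples. There is then exactly one root $x^\star>0$, and
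$\theta_i^\star=f_i(x^\star)$ defines a probability vector.

Now $\hat\theta_i=f_i(1/\hat d)$ and every $f_i$ is nonincreasing. The
differences $\theta_i^\star-\hat\theta_i$ are therefore all nonnegative or all
nonpositive, so
\[
\sum_i|\theta_i^\star-\hat\theta_i|=\Bigl|1-\sum_i\hat\theta_i\Bigr|
\le\sum_i|\theta_i-\hat\theta_i|.
\]
The triangle inequality gives~\eqref{eq:l1}, which is trivial in the remaining
case $\theta^\star=\hat\theta$. Taking expectations proves the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:variance}]
Write $\theta=\theta_i$ and $K=N+\rho M$.

(a) For each constant $a$, the estimator $T_a=a\,n_i/N+(1-a)\,m_i/(\rho M)$ is
unbiased on all graphs of average degree $d$, and
\[
\Var T_a=a^2\,\frac{\theta(1-\theta)}{N}
+(1-a)^2\,\frac{\theta(1-\rho\theta)}{\rho M}.
\]
The estimator $\bar\theta_i$ corresponds to $a=N/K$. There the derivative of the
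variance with respect to $a$ is $2\theta^2(\rho-1)/K\ne0$. A nearby constant $a$
therefore gives a smaller variance on the given graph.

(b) Let $T=T(n_i,m_i)$ be unbiased, with finite variance at $\theta$. Its
expectation is $e^{-K\theta}$ times a power series in $\theta$ that converges
absolutely on the interval. Differentiating $E[T]=\theta$ term by term gives
\[
1=E\Bigl[T\Bigl(\frac{n_i+m_i}{\theta}-K\Bigr)\Bigr]
=\frac K\theta\Cov(T,\bar\theta_i).
\]
Thus $\Cov(T,\bar\theta_i)=\theta/K=\Var\bar\theta_i$, and
$\Var T=\Var\bar\theta_i+\Var(T-\bar\theta_i)\ge\Var\bar\theta_i$.
\end{proof}

\end{document}
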